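# Lower Bounds for Recursive Symbol Based Multigrid Methods on Bi-level Saddle-Point Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a triangular transformation, saddle-point systems with block circulant blocks can be solved by a Two-Grid method with damped Jacobi smoothing. Bolten, Donatelli, Ferrari and Furci gave convergence conditions on the symbols and proposed to repeat the transformation on every level. We show that in two dimensions these conditions do not suffice for the recursion.

For each $k\ge1$ we give a family of systems that satisfy them, with a zero of order $2k$ at the origin. Their constraint acts in one direction only, so they are not inf-sup stable. We assume that the prolongations have bounded degree and that the damping parameters stay uniformly inside their admissible range.

For scalar tensor-product prolongations that reproduce constants, and any fixed equal number of pre- and post-smoothing steps, the supremum of the two-grid factors over the levels is at least $1-2^{-k}$. This constant is best possible for the family. With the same prolongations and a fixed coarsest grid, halving the error on an $n\times n$ grid takes $\Omega(n^k/\log^{3/2}n)$ Jacobi steps. Hence no cycle of fixed index is optimal for $k\ge2$, whereas for $k=1$ we construct an example with an optimal cycle of index three. For arbitrary $s\times s$ block prolongations and one smoothing step, the supremum is at least $1-O(s2^{-k})$.

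**Keywords:** multigrid methods, saddle-point systems, spectral symbol, level independency, lower bounds

## 1. Introduction

Point smoothers and Galerkin coarsening can be applied to a saddle-point matrix once it has been multiplied by two triangular factors. Notay [3] proved that the resulting Two-Grid Method (TGM) converges if the prolongations approximate the two diagonal blocks of the transformed matrix. No inf-sup condition is needed.

Bolten, Donatelli, Ferrari and Furci expressed this result in terms of symbols. For scalar unilevel circulants they also proved level independency, that is, two-grid optimality on each level of a recursive method [2]. In [1] they extended the TGM theorem to multilevel matrix-valued symbols. They proposed a 3-step procedure intended to meet its hypotheses on every level, but omitted the analysis of the coarse symbols.

We ask what this recursion can achieve under the hypotheses of the TGM theorem, when the prolongations may be chosen anew on each level. We consider systems whose diagonal blocks have an isotropic zero of order $2k$ and whose constraint symbol vanishes on a line. For prolongations of bounded degree and uniformly admissible parameters, we obtain the following results.

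- For $k=1$ and bilinear interpolation, the conditions of [1] can hold on every level while the W-cycle needs $\Omega(n)$ iterations (Proposition 1).
- For scalar tensor-product prolongations reproducing constants, and symmetric smoothing, the two-grid factors have supremum at least $1-2^{-k}$ (Theorem 2). Suitable members of the family approach this value (Theorem 5).
- For general $s\times s$ block prolongations and one smoothing step, the supremum is at least $1-O(s2^{-k})$ (Theorem 3).
- For the tensor-product prolongations above and $k\ge2$, no cycle of fixed index has both linear cost and a bounded iteration count (Theorem 4). For $k=1$ such a cycle can exist (Theorem 5).

The closest earlier idea comes from convection-dominated problems. For $k=1$, the sum and the difference of velocity and pressure in our system solve convection–diffusion equations. Brandt [4] observed that first-order upwind coarse grids correct only half of a smooth characteristic error. Yavneh [5] studied this effect and the conflict between accuracy and stability of coarse operators. Here we prove that, for the 3-step procedure, no sequence of prolongations in the above classes avoids the conflict.

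The lower bounds in the theory of optimal transfer operators [6, 7] concern one fixed matrix. In our problem each prolongation also determines the next matrix and its smoother. Wong's divergent V-cycles [8] have a different cause, namely a non-Galerkin scaling of definite problems.

Subsections 1.1 and 1.2 fix the notation and the method. Section 2 introduces the systems and treats bilinear interpolation. Section 3 contains the two-grid bounds, and Section 4 extends them to multigrid cycles. Section 5 proves sharpness.

### 1.1. Notation and preliminary results

We work on a periodic $n\times n$ grid with points $(x_1,x_2)$. Matrices are real and vectors may be complex. We write $\|v\|_X^2=v^HXv$, and $X\le Y$ if $Y-X$ is non-negative definite. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ are independent of $n$ and of the level.

The bi-level circulant generated by $f$ is $\mathcal C(f)$. Grouping the grid points into $H\times H$ cells displays it as a block circulant with block size $s=H^2$. As in [1], a prolongation has the form $\mathcal C(\mathbf p)(\mathcal K^T\otimes I_s)$. Here $\mathbf p$ is an $s\times s$ trigonometric polynomial, and $\mathcal K$ keeps every second cell in both directions.

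Put $\theta_\eta=\theta+\pi\eta$ for $\eta\in\{0,1\}^2$. For $s=1$, the Galerkin product of $\mathcal C(g)$ has the symbol $\mathcal Tg$ given by

$$
(\mathcal Tg)(2\theta)=\frac14\sum_\eta|p(\theta_\eta)|^2g(\theta_\eta).\tag{1}
$$

### 1.2. TGM for saddle-point systems and the 3-step procedure

On level $\ell$, let $\mathcal A_\ell=\begin{bmatrix}A_\ell&B_\ell^T\\B_\ell&-C_\ell\end{bmatrix}$ and $D_\ell=\operatorname{diag}(A_\ell)$. For $\alpha_\ell>0$ define

$$
G_\ell=2\alpha_\ell D_\ell^{-1}-\alpha_\ell^2D_\ell^{-1}A_\ell D_\ell^{-1},\qquad
\hat B_\ell=B_\ell(I-\alpha_\ell D_\ell^{-1}A_\ell),\qquad
\hat C_\ell=C_\ell+B_\ell G_\ell B_\ell^T .
$$

The transformed matrix is

$$
\hat{\mathcal A}_\ell=\operatorname{diag}(I,-I)\,\mathcal U_\ell^T\mathcal A_\ell\,\mathcal U_\ell
=\begin{bmatrix}A_\ell&\hat B_\ell^T\\-\hat B_\ell&\hat C_\ell\end{bmatrix},\qquad
\mathcal U_\ell=\begin{bmatrix}I&-\alpha_\ell D_\ell^{-1}B_\ell^T\\&I\end{bmatrix}.
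$$

With $M_\ell=D_\ell/\omega_\ell$ and $\hat M_\ell=\operatorname{diag}(\hat C_\ell)/\omega_\ell$, a damped Jacobi step has iteration matrix $J_\ell=I-\operatorname{diag}(M_\ell,\hat M_\ell)^{-1}\hat{\mathcal A}_\ell$.

The 3-step procedure [1, Section 4.1] transforms the matrix, projects it with $\mathcal P_\ell=\operatorname{diag}(P_\ell,Q_\ell)$, and restores the sign of the second block row. This gives

$$
A_{\ell+1}=P_\ell^TA_\ell P_\ell,\qquad B_{\ell+1}=Q_\ell^T\hat B_\ell P_\ell,\qquad C_{\ell+1}=Q_\ell^T\hat C_\ell Q_\ell.\tag{2}
$$

We set $\bar P_j=P_0\cdots P_{j-1}$, $\bar Q_j=Q_0\cdots Q_{j-1}$ and $S_\ell=C_\ell+B_\ell A_\ell^{-1}B_\ell^T$. Omitting the level, put

$$
\lambda=\lambda_{\max}(D^{-1}A),\qquad \hat\gamma_A=\frac1{\alpha(2-\alpha\lambda)},\qquad \hat\gamma_C=\lambda_{\max}(\operatorname{diag}(\hat C)^{-1}S).
$$

Let $\kappa_A$ be the least constant such that $\min_y\|v-Py\|_D^2\le\kappa_A\|v\|_A^2$ for all $v$. Define $\kappa_C$ in the same way for $(\hat C,Q)$.

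**Theorem 1** ([3, Theorem 4.4]). *Let $A$ and $S$ be positive definite, $C\ge0$ and $0<\alpha\lambda<2$. The TGM with one Jacobi step has spectral radius at most*

$$
\max\Big\{1-\frac\omega{\kappa_A},\ 1-\frac\omega{\kappa_C},\ \omega\hat\gamma_A-1,\ \omega\hat\gamma_C-1,\ \sqrt{1-\omega(2-\omega\tilde\gamma)/\tilde\kappa}\Big\},\tag{3}
$$

*where $\tilde\gamma$ is the harmonic mean of $\hat\gamma_A,\hat\gamma_C$ and $\tilde\kappa$ is that of $\kappa_A,\kappa_C$.*

Our symbols vanish at the origin, as do the Stokes symbols in [1]. The circulant matrices therefore annihilate constants and are understood modulo this kernel; see [2, Remarks 2 and 3]. We take the constants above as suprema over nonzero frequencies.

Similarly, $\rho_\ell(\nu_1,\nu_2)$ denotes the supremum, over nonzero coarse frequencies, of the spectral radius of the TGM symbol on level $\ell$. Here $\nu_1$ and $\nu_2$ count the pre- and post-smoothing steps.

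Two assumptions are in force throughout.

- **(H1)** The prolongation symbols may depend on the level and on the unknown. They have degree at most a fixed $z$ and satisfy $\sum_\eta\mathbf p(\theta_\eta)^H\mathbf p(\theta_\eta)>0$.
- **(H2)** For a fixed $\mu\in(0,1]$, every level has $\alpha\lambda\le2-\mu$ and $\omega\max\{\hat\gamma_A,\hat\gamma_C\}\le2-\mu$.

Assumption (H2) is the parameter range of Theorem 1 with a uniform margin. Some results also use the following condition.

- **(T)** We have $s=1$, and every prolongation symbol satisfies $p(\pi,\theta_2)=0$ for all $\theta_2$.

Every scalar tensor-product prolongation that reproduces constants satisfies (T).

## 2. Saddle-point matrices with a one-directional constraint

**Definition 1.** Let $k\ge1$ be an integer and $\beta>0$. Let $f$ be a real even trigonometric polynomial with $f(\theta)\asymp|\theta|^{2k}$ on $[-\pi,\pi]^2$. A *system of type $k$* has velocity block $\operatorname{diag}(A_x,A_y)$, constraint block $[B_x,B_y]$, and symbols

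$$
f_{A_x}=f_{A_y}=f_C=f,\qquad f_{B_x}=\beta\,(\iota\sin\theta_1)(\iota\sin\theta_2)^{k-1},\qquad f_{B_y}=0,
$$

where $\iota^2=-1$.

For $k=1$ this is a pressure-stabilized Stokes system in which $\operatorname{div}\mathbf u$ is replaced by $\partial_1u_1$.

These systems satisfy the symbol conditions of [1, Theorem 5], with the above convention on the kernel:

- The Schur symbol $|f_{B_x}|^2/f$ is bounded.
- The symbols $f$ and $f_{\hat C}\asymp f$ vanish only at the origin.
- The polynomial $p=(1+\cos\theta_1)^k(1+\cos\theta_2)^k$ satisfies the positivity condition in (H1), and $\sum_{\eta\ne0}|p(\theta_\eta)|^2\lesssim f(\theta)$.

Thus the TGM on the finest level is optimal.

The second velocity component is decoupled on all levels. We discard it until Section 5, so that $A_0=C_0=\mathcal C(f)$ and $B_0=B_x$.

### 2.1. Analysis of the coarse matrices

We take an even number of cells per direction on all levels considered. Let $\mathcal X_\ell$ consist of the level-$\ell$ vectors that change sign under translation by half a period in $x_2$. All matrices of the method respect these spaces, and $A_\ell$ and $C_\ell$ are positive definite on them. Put $T_\ell=A_\ell+\hat B_\ell^T\hat C_\ell^{-1}\hat B_\ell$.

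**Lemma 1.** *The following hold on the spaces $\mathcal X_\ell$.*

1. *$A_\ell\le T_\ell\le G_\ell^{-1}\le(2-\mu)M_\ell$ and $\hat C_\ell\le S_\ell\le(2-\mu)\hat M_\ell$.*
2. *$\|\alpha_\ell D_\ell^{-1}r\|_{A_\ell}^2\le(2/\mu-1)\|r\|_{G_\ell}^2$.*
3. *$S_{\ell+1}\le Q_\ell^TS_\ell Q_\ell$ and $T_{\ell+1}\le(2/\mu)P_\ell^TT_\ell P_\ell$.*

*Moreover, the diagonal blocks of $\hat{\mathcal A}_\ell^{-1}$ are $T_\ell^{-1}$ and $S_\ell^{-1}$.*

*Proof.* Diagonalize $D^{-1/2}AD^{-1/2}$. An eigenvalue $a\in(0,\lambda]$ corresponds to the eigenvalue $\alpha(2-\alpha a)$ of $D^{1/2}GD^{1/2}$. This proves item 2 and $G^{-1}\le\hat\gamma_AD$.

Let $R=I-\alpha D^{-1}A$. The identity $a\alpha(2-\alpha a)+(1-\alpha a)^2=1$ gives

$$
G+RA^{-1}R^T=A^{-1},\qquad A+R^TG^{-1}R=G^{-1}.
$$

The first equality yields $S=\hat C+\hat BA^{-1}\hat B^T$, so $S$ and $T$ are the Schur complements of $\hat{\mathcal A}$. The second yields $T\le G^{-1}$, because $B^T\hat C^{-1}B\le G^{-1}$. Item 1 now follows from (H2).

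We have $P(P^TAP)^{-1}P^T\le A^{-1}$, and likewise for $(\hat C,Q)$. Hence (2) gives

$$
S_{\ell+1}\le Q_\ell^TS_\ell Q_\ell,\qquad A_{\ell+1}+B_{\ell+1}^TC_{\ell+1}^{-1}B_{\ell+1}\le P_\ell^TT_\ell P_\ell .
$$

On any level, $\langle\hat Bv,q\rangle=\langle Bv,q\rangle-\langle Av,\alpha D^{-1}B^Tq\rangle$. Item 2 and the Cauchy–Schwarz inequality imply

$$
\|\hat Bv\|_{\hat C^{-1}}^2\le\|Bv\|_{C^{-1}}^2+(2/\mu-1)\|v\|_A^2 .
$$

Thus $T\le(2/\mu)(A+B^TC^{-1}B)$. Applied on level $\ell+1$, this completes item 3. ∎

A *schedule* is a prescribed finite sequence of Jacobi steps on any levels and of exact solves on the coarsest level. Any number of V-, W- or F-cycles forms a schedule. Its steps on level $\ell$ may use different damping parameters in $(0,\omega_\ell]$. When discussing schedules, we keep the coarsest grid fixed at $n_0\times n_0$ points, with $n_0$ even.

Let $\mathcal Y_0\subset\mathcal X_0$ be the subspace of vectors independent of $x_1$. Under (T), define $\mathcal Y_\ell\subset\mathcal X_\ell$ in the same way.

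**Lemma 2.** *Assume (T). On errors in $\mathcal Y_0\oplus\mathcal Y_0$, the method splits into two Galerkin multigrid methods for $A_0=C_0$, with smoothing matrices $M_\ell$ and $\hat M_\ell$.*

*Let $e$ be the initial velocity error, and let $\delta_1,\dots,\delta_N$ be the Jacobi updates of a schedule, made on levels $j_1,\dots,j_N$. Then*

$$
\sum_{t=1}^N\|\delta_t\|_{M_{j_t}}\le\sqrt{N/\mu}\;\|e\|_{A_0}.\tag{4}
$$

*The same holds for the pressure with $\hat M_{j_t}$.*

*Proof.* Circulants and restrictions preserve independence of $x_1$, and by (T) so do the prolongations. Both $B_0$ and $B_0^T$ vanish on $\mathcal Y_0$. By (2) and induction, $B_\ell$ and $B_\ell^T$ vanish on $\mathcal Y_\ell$. On these spaces, therefore, $\mathcal U_\ell=I$, $\hat{\mathcal A}_\ell=\operatorname{diag}(A_\ell,C_\ell)$ and $C_{\ell+1}=Q_\ell^TC_\ell Q_\ell$.

In a Galerkin hierarchy, a smoothing step is a subspace correction [9]. It replaces the current error $e$ by $e-\bar P_j\delta$, where $\delta=\tau M_j^{-1}\bar P_j^TA_0e$ and $0<\tau\le1$. By Lemma 1, the quantity $\|e\|_{A_0}^2$ decreases by

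$$
(2/\tau)\|\delta\|_{M_j}^2-\|\delta\|_{A_j}^2\ge\mu\|\delta\|_{M_j}^2 .
$$

Exact solves do not increase it. Summing and applying the Cauchy–Schwarz inequality gives (4). The pressure is treated identically. ∎

### 2.2. The case of bilinear interpolation

We first take the Laplacian and the interpolation used for the Stokes problem in [1]. In scalar form, and up to a scaling of $p$, they are

$$
f=3-\tfrac13(1+2\cos\theta_1)(1+2\cos\theta_2),\qquad p=(1+\cos\theta_1)(1+\cos\theta_2).
$$

**Proposition 1.** *Take this $f$ with $k=\beta=1$, and use this $p$ for all prolongations. The symbol conditions listed after Definition 1 hold on every level. Nevertheless,*

$$
\rho_\ell(\nu_1,\nu_2)\ge1-8(\nu_1+\nu_2)4^{-\ell}.
$$

*A schedule that halves the Euclidean norm of every mean-zero error contains $N\gtrsim n^2$ Jacobi steps. In particular, a W-cycle with a fixed number of smoothing steps needs $\Omega(n)$ iterations.*

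*Proof.* Bilinear finite element spaces are nested, so $\mathcal Tf=f$ and $f_{A_\ell}=f$. Near the origin, the terms with $\eta\ne0$ in (1) are $O(|\theta|^4)$. Hence (2) gives

$$
f_{B_\ell}(\theta)=\iota2^\ell\theta_1+O(|\theta|^2).
$$

For each fixed $\ell$, the ratios $|f_{B_\ell}|^2/f$ and $f_{\hat C_\ell}/f$ are therefore bounded, and the second is at least one. This proves the first claim.

Along $\theta_2=0$, the Schur symbol tends to $4^\ell$ at the origin. Thus (H2) forces

$$
\hat M_\ell\ge\tfrac12\,4^\ell I.\tag{5}
$$

On $\mathcal Y_\ell$ we have $C_\ell=A_\ell\le4I$, so the pressure smoother has its spectrum in $[1-8\cdot4^{-\ell},1]$. The coarse grid correction there is a nonzero $C_\ell$-orthogonal projector. For $\ell\ge2$, the TGM consequently has an eigenvalue at least $(1-8\cdot4^{-\ell})^{\nu_1+\nu_2}$. This gives the bound on $\rho_\ell$, which is trivial for $\ell<2$.

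For the last claim, consider the modes

$$
\psi^{(i)}(x)=\exp\big(2\pi\iota(2i-1)x_2/n\big)\in\mathcal Y_0,\qquad i=1,2,\dots\tag{6}
$$

Some nonzero combination $\psi$ of the first $n_0^2+1$ modes is orthogonal to the prolongated coarsest space. It satisfies $\|\psi\|_{A_0}\lesssim n^{-1}\|\psi\|_2$. Take $\psi$ as the initial pressure error.

Since $\|Q_\ell\|_2\le2$, inequality (5) gives $\|\bar Q_j\delta\|_2\le\sqrt2\|\delta\|_{\hat M_j}$. By (4), the Jacobi steps change the component of the error along $\psi$ by $O(\sqrt N/n)\|\psi\|_2$. Exact solves leave this component unchanged. Halving therefore requires $N\gtrsim n^2$. A W-cycle contains $O(n)$ Jacobi steps. ∎

## 3. Lower bounds for the TGM at coarser levels

Other prolongations can avoid (5) by making the coarse diagonal blocks stiffer. We now determine the price of doing so.

### 3.1. An inequality for multilevel splittings

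The first lemma bounds the original coupling between any two levels in terms of their smoothers.

**Lemma 3.** *For $i,j<L$, $v\in\mathcal X_i$ and $q\in\mathcal X_j$,*

$$
|\langle B_0\bar P_iv,\bar Q_jq\rangle|\le2\big(1+\sqrt{2L/\mu}\big)\,\|v\|_{M_i}\|q\|_{\hat M_j}.
$$

*Proof.* For $l\le j$ put

$$
r_l=B_l^TQ_l\cdots Q_{j-1}q,\qquad y_l=\sum_{t<l}\bar P_t\,\alpha_tD_t^{-1}r_t .
$$

By (2), $r_{l+1}=P_l^T(r_l-\alpha_lA_lD_l^{-1}r_l)$. Induction gives

$$
\bar P_l^TB_0^T\bar Q_jq=r_l+\bar P_l^TA_0y_l.\tag{7}
$$

Unfolding the recursion for $\hat C_j$ and using Lemma 1, we obtain

$$
\sum_{l\le j}\|r_l\|_{G_l}^2\le\|q\|_{\hat C_j}^2\le2\|q\|_{\hat M_j}^2.\tag{8}
$$

Item 2 of Lemma 1 then yields $\|y_l\|_{A_0}\le2\sqrt{L/\mu}\,\|q\|_{\hat M_j}$.

Take $l=\min\{i,j\}$, write $\bar P_iv=\bar P_lv'$, and pair (7) with $v'$. Since $\|v'\|_{A_l}=\|v\|_{A_i}\le\sqrt2\|v\|_{M_i}$, the term with $y_l$ is at most $2\sqrt{2L/\mu}\,\|v\|_{M_i}\|q\|_{\hat M_j}$.

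If $i\le j$, the other term is at most $\|v\|_{G_i^{-1}}\|r_i\|_{G_i}$. If $i>j$, it is at most $\|v'\|_{A_j}\|q\|_{S_j}$. By Lemma 1 and (8), both bounds are at most $2\|v\|_{M_i}\|q\|_{\hat M_j}$. ∎

In the rest of this section, $n=n_*H2^L$, where $n_*\ge8(2z+1)$ is even and fixed, and $L$ is large.

A *velocity splitting with constant $U$* is a family of linear maps $\mathcal Y_0\ni\psi\mapsto u_j\in\mathcal X_j$, for $j<L$, such that

$$
\psi-\sum_{j<L}\bar P_ju_j\in\operatorname{range}\bar P_L,\qquad \sum_{j<L}\|u_j\|_{M_j}\le U\|\psi\|_{A_0}.
$$

A *pressure splitting* $\psi\mapsto q_j$ with constant $V$ is defined in the same way, using $\bar Q_j$ and $\hat M_j$. The next result shows that the two constants cannot both be small.

**Proposition 2.** *For a system of type $k$, any velocity and pressure splittings satisfy $UV\gtrsim2^{kL}/\sqrt L$.*

*Proof.* Level $L$ has $d=2sn_*^2$ unknowns, a number independent of $L$. Hence both remainders vanish for some nonzero combination $\psi$ of the first $d+1$ modes (6):

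$$
\psi=\sum_{j<L}\bar P_ju_j=\sum_{j<L}\bar Q_jq_j .
$$

Factor $B_0=\partial B'$, where $\partial=\mathcal C(\iota\sin\theta_1)$ is a central difference and $B'$ acts only in $x_2$. For large $L$, the eigenvalues of $B'$ on these modes have a common argument and modulus $\gtrsim n^{1-k}$. The eigenvalues of $A_0$ on them are $\lesssim n^{-2k}$. Therefore

$$
|\langle B'\psi,\psi\rangle|\gtrsim n^{k+1}\|\psi\|_{A_0}^2.\tag{9}
$$

We now cut off the two expansions at different places. Put $m=n/16$. By (H1), each column of $\bar P_j$ or $\bar Q_j$ with $j<L$ is supported in at most $(2z+1)H2^j\le m$ consecutive values of $x_1$. Choose one of these values as its anchor, making the same choice for columns that are translates in $x_2$.

Form $u$ from the first expansion by keeping the columns anchored in $[0,n/2)$. Then $u=\psi$ for $x_1\in[m,7m]$ and $u=0$ for $x_1\in[9m,15m]$. Since $\psi$ is independent of $x_1$, the vector $B_0u$ is supported in the two strips $|x_1|\le m$ and $|x_1-n/2|\le m$.

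Form $q$ from the second expansion by keeping the columns anchored in $[-n/4,n/4)$. It equals $\psi$ on the first strip and vanishes on the second. Summing the central difference across the first strip telescopes, and gives

$$
|\langle B_0u,q\rangle|=n^{-1}|\langle B'\psi,\psi\rangle|.\tag{10}
$$

The truncated coefficient vectors still belong to $\mathcal X_j$. Their norms have not increased, because $M_j$ and $\hat M_j$ are diagonal. Lemma 3 thus gives

$$
|\langle B_0u,q\rangle|\lesssim\sqrt L\,UV\|\psi\|_{A_0}^2 .
$$

Combining this with (9), (10) and $n\asymp2^L$ proves the claim. ∎

Splittings can be built from approximation properties by the usual successive projections.

**Lemma 4.** *Let $\mathcal Z_j\subset\mathcal X_j$ be subspaces with $\mathcal Y_0\subset\mathcal Z_0$ and $P_j\mathcal Z_{j+1}\subset\mathcal Z_j$. Let $K,\sigma\ge1$. Suppose that Hermitian forms $X_j$ and $\tilde M_j$ on these spaces satisfy*

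$$
0<X_j\le\tilde M_j,\qquad X_{j+1}\le\sigma P_j^TX_jP_j,\qquad \min_{y\in\mathcal Z_{j+1}}\|v-P_jy\|_{\tilde M_j}^2\le K\|v\|_{X_j}^2 .
$$

*Then there are linear maps $\psi\mapsto u_j\in\mathcal Z_j$ with $\psi-\sum_{j<L}\bar P_ju_j\in\operatorname{range}\bar P_L$ and*

$$
\sum_{j<L}\|u_j\|_{\tilde M_j}\le L(\sigma K)^{L/2}\|\psi\|_{X_0}.
$$

*The same holds with $Q_j$ in place of $P_j$.*

*Proof.* Set $\psi_0=\psi$. Let $\psi_{j+1}$ be the minimizer for $v=\psi_j$, and put $y=P_j\psi_{j+1}$ and $u_j=\psi_j-y$.

For every scalar $t$, the approximation error of $u_j+ty$ is $u_j$. Hence $\|u_j\|_{X_j}^2\le K\|u_j+ty\|_{X_j}^2$. Minimizing over $t$ gives

$$
|\langle X_ju_j,y\rangle|^2\le(1-1/K)\|u_j\|_{X_j}^2\|y\|_{X_j}^2 .
$$

This inequality is symmetric in $u_j$ and $y$, so it also implies $\|y\|_{X_j}^2\le K\|\psi_j\|_{X_j}^2$. Thus $\|\psi_{j+1}\|_{X_{j+1}}^2\le\sigma K\|\psi_j\|_{X_j}^2$. The result follows from $\|u_j\|_{\tilde M_j}^2\le K\|\psi_j\|_{X_j}^2$. ∎

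### 3.2. Tensor-product grid transfer operators

**Theorem 2.** *Consider a system of type $k$, and assume (H1), (H2) and (T). For any integers $\nu_\ell\ge1$ with $\log\nu_\ell=o(\ell)$,*

$$
\sup_\ell\rho_\ell(\nu_\ell,\nu_\ell)\ge1-2^{-k}.
$$

*Proof.* Let $\rho$ be the supremum. We may assume $\rho<1$, and we put $K=1/(1-\rho)$.

By Lemma 2, the velocity part of the TGM on $\mathcal Y_j$ is a symmetric two-grid method for $A_j$. Its symmetrized smoother is

$$
\tilde M_j=A_j\big(I-(I-M_j^{-1}A_j)^{2\nu_j}\big)^{-1}.
$$

By the two-grid identity of [10], its spectral radius is $1-1/K_j$, where $K_j$ is the least constant in

$$
\min_y\|v-P_jy\|_{\tilde M_j}^2\le K_j\|v\|_{A_j}^2 .
$$

Hence $K_j\le K$.

For $0<t<2$ we have $0<1-(1-t)^{2\nu}\le\min\{1,2\nu t\}$. This gives $A_j\le\tilde M_j$ and $M_j\le2\nu_j\tilde M_j$. Lemma 4 applies with $\mathcal Z_j=\mathcal Y_j$, $X_j=A_j$ and $\sigma=1$. It yields a velocity splitting with $U\le2^{o(L)}K^{L/2}$.

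The same argument for $C_j$ gives $V\le2^{o(L)}K^{L/2}$. Letting $L\to\infty$ in Proposition 2, we obtain $K\ge2^k$. ∎

### 3.3. Grid transfer operators in the multilevel block setting

Without (T), velocity and pressure need not decouple. For the one-step TGM analysed in [1], a trace estimate replaces Lemma 2.

**Theorem 3.** *Consider a system of type $k$, written with any block size $s=H^2$, and assume (H1) and (H2). Then*

$$
\sup_\ell\rho_\ell(0,1)\ge1-17\,s\,\mu^{-1/2}\,2^{-k}.
$$

*Moreover, the supremum over the levels of the estimate (3) is at least $1-2^{1-k}$, whatever the block size.*

*Proof.* Let $\rho=\sup_\ell\rho_\ell(0,1)$. We may assume $\rho<1$. Fix a level and a nonzero coarse frequency. The corresponding Fourier block has size $8s$, and its coarse space has dimension $2s$.

Scale the unknowns so that $M=\hat M=I$. Let the columns of $Z=\operatorname{diag}(Z_1,Z_2)$ be an orthonormal basis of $(\operatorname{range}\mathcal P)^\perp$. We use the description of the two-grid spectrum from [11]. The iteration matrix $E$ satisfies $E\mathcal P=0$ and $Z^HEZ=I-\Sigma$, where

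$$
\Sigma=Z^H\big(\hat{\mathcal A}-\hat{\mathcal A}\mathcal P(\mathcal P^H\hat{\mathcal A}\mathcal P)^{-1}\mathcal P^H\hat{\mathcal A}\big)Z=(Z^H\hat{\mathcal A}^{-1}Z)^{-1}.
$$

The $6s$ eigenvalues of $\Sigma$ therefore have modulus at least $1-\rho$. By Lemma 1,

$$
\operatorname{tr}(Z_1^HT^{-1}Z_1)+\operatorname{tr}(Z_2^HS^{-1}Z_2)=\operatorname{tr}\Sigma^{-1}\le\frac{6s}{1-\rho}.
$$

Both matrices on the left are positive definite, so their largest eigenvalues obey the same bound. With $K=12s/(1-\rho)$, this means that on $\mathcal X_j$

$$
\min_y\|v-P_jy\|_{2M_j}^2\le K\|v\|_{T_j}^2,\qquad \min_y\|q-Q_jy\|_{2\hat M_j}^2\le K\|q\|_{S_j}^2 .
$$

By Lemma 1, we can apply Lemma 4 with $(X_j,\tilde M_j,\sigma)$ equal to $(T_j,2M_j,2/\mu)$ and to $(S_j,2\hat M_j,1)$. On $\mathcal Y_0$ we have $T_0=S_0=A_0$. We obtain splittings with

$$
UV\le L^2\big(\sqrt{2/\mu}\,K\big)^L .
$$

Proposition 2 gives $\sqrt{2/\mu}\,K\ge2^k$. The first claim follows because $12\sqrt2<17$.

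Now suppose that (3) is at most $\rho<1$ on all levels. Then $\kappa_A/\omega$ and $\kappa_C/\omega$ are at most $1/(1-\rho)$. Since $\hat C_j\le S_j$, Lemma 4 applies to $(A_j,2M_j,1)$ and $(S_j,2\hat M_j,1)$ with $K=2/(1-\rho)$. Proposition 2 gives $K\ge2^k$. ∎

**Remark 1.** The deterioration with $k$ need not be present on the finest level. Take

$$
g=\tfrac12\big(\sin^2\tfrac{\theta_1}2+\sin^2\tfrac{\theta_2}2\big),\qquad f=1-(1-g^k)^{4^k},\qquad p(\theta)=\prod_{\eta\ne0}f(\theta_\eta),
$$

and choose $\beta$ so that $|f_{B_x}|^2\le f$. Then $0\le f\le1$. For $\theta\in[-\pi/2,\pi/2]^2$ and $\eta\ne0$, we have $f(\theta_\eta)\ge1/2$, $p(\theta)\ge1/8$ and $p(\theta_\eta)\le f(\theta)$.

With $\alpha=1/\lambda$, these inequalities bound $\kappa_A,\kappa_C,\hat\gamma_A,\hat\gamma_C$ by absolute constants. For a suitable fixed $\omega$, estimate (3) on level zero is then bounded away from one, uniformly in $k$.

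## 4. Extension to MGM

A slow TGM on one level does not by itself exclude a fast cycle, since the cycle may visit that level many times. Proposition 2 also gives a lower bound on the total number of smoothing steps.

**Theorem 4.** *Consider a system of type $k$, and assume (H1), (H2), (T) and a fixed coarsest grid. If a schedule halves the Euclidean norm of every mean-zero error, then its number of Jacobi steps satisfies*

$$
N\gtrsim n^k(\log n)^{-3/2}.
$$

*The same holds if it halves the Euclidean norm of the residual for every such error.*

*Proof.* Choose $L$ so that $n_*=n2^{-L}$ is the smallest grid size in the hierarchy that is at least $8(2z+1)$. Then $n_*$ is independent of $n$ for large $n$.

The condition number of $A_0$ on $\mathcal Y_0$ is $O(n^{2k})$. In either case, $O(\log n)$ repetitions of the schedule therefore halve the $A_0$-norm on $\mathcal Y_0$, for both velocity and pressure. These repetitions form a schedule with $N'\lesssim N\log n$ Jacobi steps.

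Repeat this longer schedule indefinitely, starting from the velocity error $\psi\in\mathcal Y_0$. Let $u_j$ be the sum of all updates made on level $j<L$. By (4), these sums converge and

$$
\sum_{j<L}\|u_j\|_{M_j}\le\sqrt{N'/\mu}\,\sum_{t\ge0}2^{-t}\|\psi\|_{A_0}.
$$

The error tends to zero, and all remaining updates lie in $\operatorname{range}\bar P_L$. We have thus obtained a velocity splitting with $U=2\sqrt{N'/\mu}$. The pressure has a splitting with the same constant. Proposition 2 gives $N'\gtrsim n^k/\sqrt{\log n}$. ∎

**Remark 2.** A cycle of index $\gamma\le3$, with a fixed number of smoothing steps per visit, contains $O(n^{\log_23})$ Jacobi steps. For $k\ge2$, its iteration count therefore grows like a power of $n$ or faster. A cycle of index $\gamma\ge4$ already costs $\Omega(n^2\log n)$ operations. Hence, under the assumptions of Theorem 4, no cycle of fixed index is optimal for $k\ge2$. For $k\ge3$, no schedule at all halves the error at linear cost.

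## 5. Sharpness of the bounds

We choose a prolongation that makes the coarse diagonal blocks too stiff by a factor $K$ slightly larger than $2^k$. This keeps the coupling bounded on all levels. In this section, constants may depend on $k$ and $K$, but not on $\beta$, $\nu$ or the level. We put $\Theta=[-\pi/2,\pi/2]^2\setminus\{0\}$.

### 5.1. Choice of the grid transfer operator

**Lemma 5.** *Let $2^k<K<4^k$. There are a tensor-product symbol $p$ satisfying (H1) and (T), and a symbol $f$ as in Definition 1, with the following properties.*

1. *We have $\|f\|_\infty=1$ and $\mathcal Tf=f$.*
2. *The weights $w_\eta(\theta)=|p(\theta_\eta)|^2f(\theta_\eta)/(4f(2\theta))$ sum to one on $\Theta$. Moreover, $\inf_\Theta w_0>0$ and $w_0(\theta)\to1/K$ as $\theta\to0$.*
3. *If $p$ is used for all prolongations and $\alpha=1/\lambda$ on all levels, then*

$$
f_{A_\ell}=f,\qquad |f_{B_\ell}|\lesssim\beta\sqrt f,\qquad 0\le f_{\hat C_\ell}-f\lesssim\beta^2f .
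$$

*Proof.* We use a transfer operator, as in wavelet theory [12]. Write $y(t)=\sin^2(t/2)$. By the Fejér–Riesz theorem, there is a trigonometric polynomial $h$ with real coefficients such that

$$
|h|^2=(1-y)^k\big(1+(K-2)y\big).
$$

Define $(\mathcal T_1g)(2t)=|h(t)|^2g(t)+|h(t+\pi)|^2g(t+\pi)$.

Since $y(t+\pi)=1-y(t)$ and $y(2t)=4y(t)(1-y(t))$, this operator preserves the polynomials in $y$ of degree at most $k$. Furthermore,

$$
\mathcal T_1y^k=K4^{-k}y^k,\qquad \mathcal T_1y^j=4^{-j}y^j+O(y^{j+1})\quad(j<k).
$$

Its matrix is triangular, with a simple dominant eigenvalue one. Hence $\mathcal T_1^\ell1$ converges to a polynomial $\varphi\ge0$ with $\mathcal T_1\varphi=\varphi$ and $\varphi(0)=1$. If $\varphi(t)=0$ for some $|t|\le\pi$, then $\varphi(t/2)=0$, because $h(t/2)\ne0$. Iterating would give $\varphi(0)=0$, so $\varphi>0$.

Set $p=2^{k+1}K^{-1/2}h(\theta_1)h(\theta_2)$. Let $f$ be the positive multiple of

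$$
y(\theta_1)^k\varphi(\theta_2)+\varphi(\theta_1)y(\theta_2)^k
$$

with maximum one. Item 1 follows from (1). Item 2 follows because $p$ has no zero in $[-\pi/2,\pi/2]^2$ and $f(2\theta)/f(\theta)\to4^k$.

For item 3, note that $\alpha D^{-1}=I$. Recursion (2) becomes

$$
f_{B_{\ell+1}}=\mathcal T[(1-f)f_{B_\ell}],\qquad f_{\hat C_\ell}=f_{C_\ell}+(2-f)|f_{B_\ell}|^2,\qquad f_{C_{\ell+1}}=\mathcal Tf_{\hat C_\ell}.
$$

We claim that there are $\tau<1$ and $c_1>0$ with

$$
\mathcal T[(1-f)f]\le\tau f,\qquad \mathcal T\sqrt f\le\tau\sqrt f+c_1f.\tag{11}
$$

Both follow from $\mathcal T[gf](2\theta)=f(2\theta)\sum_\eta w_\eta g(\theta_\eta)$, since $f(\theta_\eta)\gtrsim1$ on $\Theta$ for $\eta\ne0$.

For the first inequality, the weights with $\eta\ne0$ have total close to $1-1/K$ near the origin. Away from the origin, $f(\theta)\gtrsim1$ as well. Thus $\sum_\eta w_\eta f(\theta_\eta)\gtrsim1$ throughout $\Theta$.

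For the second inequality, the term $\eta=0$ divided by $\sqrt{f(2\theta)}$ tends to $2^k/K<1$ at the origin. Away from the origin this term is $O(f(2\theta))$, and the other terms are $O(f(2\theta))$ everywhere.

Choose $c_2$ so large that $\tau'=\tau+c_1/c_2<1$. By (11), the function $g=\sqrt f+c_2f$ satisfies $\mathcal T[(1-f)g]\le\tau'g$. Positivity of $\mathcal T$ gives $|f_{B_\ell}|\lesssim\beta(\tau')^\ell\sqrt f$. Summing the resulting geometric series in the recursion for $f_{\hat C_\ell}$ completes the proof. ∎

### 5.2. Convergence on all levels

**Theorem 5.**

1. *For every $k\ge1$ and $\varepsilon>0$, there are a system of type $k$, a tensor-product prolongation, and level-independent parameters $\alpha,\omega,\nu$ such that (H1), (H2) and (T) hold and*

$$
\sup_\ell\rho_\ell(\nu,\nu)\le1-2^{-k}+\varepsilon .
$$

2. *For $k=1$, these can be chosen so that the cycle of index three has spectral radius at most $2/3$ on mean-zero vectors, for any number of levels. Its cost is linear in the number of unknowns.*

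*Proof.* Take $f$ and $p$ from Lemma 5, and put $\omega=\alpha=1/\lambda$. Then $M_\ell=I$ and $\hat M_\ell=(1+O(\beta^2))I$. Also $\omega\hat\gamma_A=1$ and $\omega\hat\gamma_C\le1+O(\beta^2)$. Thus (H2) holds with $\mu=1/2$ for small $\beta$.

We include both velocity components. On every level we use the norm in which the Fourier coefficient at $\theta$ has weight $\sqrt{f(\theta)}$. The transfers preserve mean-zero vectors, because $p$ vanishes at the three points $\pi\eta$ with $\eta\ne0$. These three modes produce no coarse correction.

*The smoother.* Let $F$ be the $3\times3$ symbol of $\hat{\mathcal A}_\ell$. Lemma 5 gives

$$
\tfrac12(F+F^H)=f\,(I+O(\beta^2)),\qquad \|F-fI\|_2\lesssim\beta\sqrt f.\tag{12}
$$

Symmetric scaling by $\operatorname{diag}(M_\ell,\hat M_\ell)^{-1/2}$ preserves (12). Since $f\le1$, the scaled symbol $F'$ satisfies $\|F'\|_2^2\le(1+O(\beta))f$. Hence $\|I-F'\|_2^2\le1-f/2$ for small $\beta$, and

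$$
\|J_\ell(\theta)^\nu\|_2\le(1+O(\beta))\,(1-f(\theta)/2)^{\nu/2}.\tag{13}
$$

*The coarse grid correction.* Put $W=(\mathcal P^T\hat{\mathcal A}\mathcal P)^{-1}\mathcal P^T\hat{\mathcal A}$. For $\theta\in\Theta$ define

$$
F_\eta=F(\theta_\eta)/f(\theta_\eta),\qquad F_c=\sum_\eta w_\eta F_\eta .
$$

In the weighted Fourier coordinates, $\mathcal P$ has blocks $\phi_\eta I$ with $|\phi_\eta|^2=w_\eta$, and $W$ has blocks $\bar\phi_\eta F_c^{-1}F_\eta$.

By (12), the Hermitian part of $F_c$ is $I+O(\beta^2)$, so $\|F_c^{-1}\|_2\le1+O(\beta^2)$. Moreover, $F_\eta=I+O(\beta)$ for $\eta\ne0$. Consequently

$$
X:=w_0F_c^{-1}F_0=I-(1-w_0)F_c^{-1}+O(\beta).\tag{14}
$$

The block of $W$ with $\eta=0$ equals $X/\phi_0$. Since $\inf w_0>0$, both $\mathcal P$ and $W$ are uniformly bounded.

*The iteration matrix.* Let $Y$ be the error propagation matrix of the coarse solver, and assume $\|Y\|\le1$. The iteration matrix is

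$$
E=J^\nu(I-\mathcal PW+\mathcal PYW)J^\nu .
$$

Let $\chi$ project onto the frequencies $0<|\theta|\le\theta_*$. Below, $o(1)$ denotes terms that can be made arbitrarily small, uniformly in the level, by choosing first $\theta_*$ and $\beta$ small and then $\nu$ large. By (13),

$$
\|E\|\le\|\chi(I-\mathcal PW+\mathcal PYW)\chi\|+o(1).
$$

On these frequencies $w_0=1/K+o(1)$. For a unit vector $x=\chi x$, it follows that

$$
\|\chi(I-\mathcal PW+\mathcal PYW)x\|\le\|(I-X)x\|+\|Y\|\,\|Xx\|+o(1).
$$

Put $v=F_c^{-1}x$ and $a=\|v\|$. Then $a\le1+o(1)$ and $\operatorname{Re}\langle x,v\rangle=a^2+o(1)$. By (14), $Xx=x-(1-1/K)v+o(1)$. We conclude that

$$
\|E\|\le\max_{0\le a\le1}\Big\{\Big(1-\frac1K\Big)a+\|Y\|\sqrt{1-(1-K^{-2})a^2}\Big\}+o(1).\tag{15}
$$

For the TGM we have $Y=0$. Taking $K$ close to $2^k$ proves item 1.

For item 2 we show by induction that $\|E_\ell\|\le2/3$, starting from the exact coarsest solve. We have $Y=\mathcal U_{\ell+1}E_{\ell+1}^3\mathcal U_{\ell+1}^{-1}$ and $\mathcal U_{\ell+1}=I+O(\beta)$. Hence $\|Y\|\le8/27+O(\beta)$.

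For $K=2$ and $\|Y\|=8/27$, the expression in braces in (15) increases on $[0,1]$. Its maximum is $35/54<2/3$. The induction therefore closes if $K>2$ is close enough to $2$, $\beta$ is small and $\nu$ is large.

Finally, the degrees of the coarse symbols remain bounded [1, Section 4.3]. A cycle thus costs $O\big(n^2\sum_\ell(3/4)^\ell\big)=O(n^2)$ operations. ∎

## 6. Conclusions

The symbol conditions of [1] ensure two-grid convergence, but in two dimensions they do not ensure an optimal recursion. For systems of type $k$, under (H1), (H2) and (T), the best level-independent two-grid factor with symmetric smoothing is exactly $1-2^{-k}$, as an infimum over the family and the method. Within this class, an optimal cycle of fixed index occurs for $k=1$ and for no larger $k$. General block prolongations obey a one-step two-grid bound of the same order in $k$, with a constant that depends on the block size.

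The Stokes matrix of [1] does not belong to our family. Our bounds also do not cover semi-coarsening, line smoothers or Krylov acceleration. They show that a multilevel version of the theorem in [1] needs a further hypothesis on the coupling. An inf-sup condition is one hypothesis that excludes our examples.
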